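# On the best convergence rate of accelerated gradient with averaged residuals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zha, Zhang and Cheng stated the rate $O(1/n)$ for an accelerated recursion that uses exact gradients and adds the running mean of the sample residuals to one of its two gradient steps. We determine how far this rate can be improved by deterministic parameters that satisfy their stepsize conditions. For least-square and logistic regression under second-moment bounds, the best worst-case rate is $\Theta(n^{-3/2})$. For least squares, it is attained without knowing the number of iterations. If the noise condition of Bach and Moulines is restored and the dimension is fixed, the best least-square rate becomes $\Theta(n^{-2})$ with a known horizon and $\Theta(n^{-5/3})$ without it. For logistic regression with its natural residual, an unknown horizon costs a factor between $\log^{1/2}n$ and $\log^{1+\varepsilon}n$.

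**Keywords:** least-square regression, logistic regression, accelerated stochastic approximation, lower bound, convergence rate

**MSC 2020:** 62L20, 68Q25, 90C25

## 1 Introduction

Stochastic approximation goes back to Robbins and Monro [2]. Building on the iterate averaging of Polyak and Juditsky [3], Bach and Moulines [4] obtained the rate $O(1/n)$ for least-square regression without strong convexity. One of their assumptions is that the noise covariance is dominated by a multiple of the Hessian.

Nesterov [5] obtained the rate $O(1/n^2)$ with exact gradients. For noisy gradients, Lan [6] proved the optimal bound $O(MD^2/n^2+\sigma D/\sqrt n)$, where $M$ is the smoothness constant, $\sigma^2$ is the noise variance and $D$ bounds the distance to a solution. Ghadimi and Lan [7] studied a version that combines a long and a short gradient step in every iteration.

Zha, Zhang and Cheng [1] modified this version in an unusual way. Their long step is exact, and their short step is perturbed by the mean of all residuals seen so far. They stated the rate $O(1/n)$ and emphasized two features: the noise condition of [4] is not needed, and the parameters do not depend on the horizon $n$. This leaves open what the best rate of the recursion is, and what each feature costs.

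In this article, we study these questions over all deterministic parameters that satisfy the stepsize conditions of [1]. The orders of the best worst-case expected errors are as follows.

| Problem | Known horizon | Horizon-free |
|---|---|---|
| Least squares, second-moment bounds | $n^{-3/2}$ | $n^{-3/2}$ |
| Least squares, noise condition of [4], fixed dimension | $n^{-2}$ | $n^{-5/3}$ |
| Logistic regression, second-moment bounds | $n^{-3/2}$ | between $n^{-3/2}\log^{1/2}n$ and $n^{-3/2}\log^{1+\varepsilon}n$ |

The last two horizon-free lower bounds hold for infinitely many $n$. The logistic one uses an extension of the residual of [1], explained in Section 3. Since the recursion uses exact gradients, these rates measure the sensitivity of acceleration to noise in its short step. They are not statistical estimation rates.

Section 2 treats least-square regression, and Section 3 treats logistic regression. Section 4 compares the results with earlier work, and Section 5 concludes.

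## 2 The best rate of the algorithm for least-square regression

Fix $M,\sigma,D>0$. The letters $c,C$ denote positive absolute constants, which may change from line to line. A problem consists of a distribution and a starting point $\theta_0$. We assume the following.

(a) The pairs $(x_k,y_k)$ are independent and identically distributed, with $x_k$ in a Euclidean space and $y_k\in\mathbb R$.

(b) $\mathbb E\|x_k\|^2\le M$. We write $H=\mathbb E x_kx_k^T$.

(c) The function $f(\theta)=\frac12\mathbb E[\langle\theta,x_k\rangle^2-2y_k\langle\theta,x_k\rangle]$ has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le D$.

(d) The residual $\xi_k=(y_k-\langle\theta^*,x_k\rangle)x_k$, which has mean zero, satisfies $\mathbb E\|\xi_k\|^2\le\sigma^2$.

Let $\mathcal Q$ be this class. Let $\mathcal Q_d$ consist of its problems of dimension at most $d$ that satisfy the noise condition of [4], in the form
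$$\mathbb E\,\xi_k\xi_k^T\preccurlyeq(\sigma^2/M)H.$$

Put $S_k=\xi_1+\dots+\xi_k$ and $\bar\xi_k=S_k/k$. Starting from $\theta_0^{ag}=\theta_0$, the algorithm of [1] repeats three steps.

(i) Compute $g_k=\nabla f(\theta_k^{md})$ at
$$\theta_k^{md}=(1-\alpha_k)\theta_{k-1}^{ag}+\alpha_k\theta_{k-1}.\tag{1}$$

(ii) Take the long step
$$\theta_k=\theta_{k-1}-\lambda_kg_k.\tag{2}$$

(iii) Take the short step
$$\theta_k^{ag}=\theta_k^{md}-\beta_k(g_k+\bar\xi_k).\tag{3}$$

Here $\alpha_1=1$, $0<\alpha_k<1$ for $k\ge2$, and $\lambda_k>0$. Put $\Gamma_k=\prod_{i=2}^k(1-\alpha_i)$ and $A_k=\lambda_k/\alpha_k$, with $A_0=0$. We call a deterministic schedule *admissible* if it satisfies the conditions of [1, Theorems 1 and 2]:
$$\alpha_k\lambda_k\le\beta_k\le\frac1{2M},\qquad \frac{\alpha_k}{\lambda_k\Gamma_k}\ \text{is nonincreasing}.\tag{4}$$
In particular, $A_k$ is then nondecreasing. For a given schedule and a class $\mathcal P$, define
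$$R_n(\mathcal P)=\sup_{\mathcal P}\mathbb E[f(\theta_n^{ag})-f(\theta^*)].$$

The first lemma moves the noise from the short step to the long step, where only its increments appear.

**Lemma 1.** *Let $u_0=v_0=\theta_0-\theta^*$, $\gamma_0=0$, and*
$$\gamma_k=\frac{(1-\alpha_{k+1})\beta_k}{k\alpha_{k+1}},\qquad u_k=\theta_k^{ag}+\beta_k\bar\xi_k-\theta^*,\qquad v_k=\theta_k-\gamma_kS_k-\theta^*.$$
*Then $z_k=\theta_k^{md}-\theta^*$ satisfies $z_k=(1-\alpha_k)u_{k-1}+\alpha_kv_{k-1}$, and*
$$u_k=z_k-\beta_kg_k,\qquad v_k=v_{k-1}-\lambda_kg_k-\gamma_k\xi_k-(\gamma_k-\gamma_{k-1})S_{k-1}.$$

**Proof.** By the choice of $\gamma_k$, the multiples of $S_k$ cancel in $(1-\alpha_{k+1})u_k+\alpha_{k+1}v_k$. The other identities restate (2) and (3). □

**Theorem 1.** *Let $f$ be any convex function with $M$-Lipschitz gradient and a minimizer $\theta^*$ within distance $D$ of $\theta_0$. Let the $\xi_k$ be independent and centered, with $\mathbb E\|\xi_k\|^2\le\sigma^2$. If the schedule is admissible and $A_k=\lambda_1+\dots+\lambda_k$, then*
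$$\mathbb E[f(\theta_n^{ag})-f(\theta^*)]\le\frac1{A_n}\Big[\Big(D^2+\sigma^2\sum_{k\le n}\gamma_k^2\Big)^{1/2}+\sigma\sum_{k\le n}|\gamma_k-\gamma_{k-1}|\sqrt{k-1}\Big]^2+\frac{M\beta_n^2\sigma^2}n .$$

**Proof.** Put $F(u)=f(\theta^*+u)-f(\theta^*)$ and $E_k=2A_kF(u_k)+\|v_k\|^2$. Smoothness and convexity give
$$F(u_k)\le F(z_k)-\tfrac{\beta_k}2\|g_k\|^2\le(1-\alpha_k)F(u_{k-1})+\alpha_k\langle g_k,v_{k-1}\rangle-\tfrac{\beta_k}2\|g_k\|^2.$$
Since $A_k(1-\alpha_k)=A_{k-1}$ and $A_k\beta_k\ge\lambda_k^2$, we obtain
$$2A_kF(u_k)+\|v_{k-1}-\lambda_kg_k\|^2\le E_{k-1}.$$

The residual $\xi_k$ is independent of $(u_k,v_{k-1},g_k,S_{k-1})$. By Lemma 1 and Minkowski's inequality, $e_k=(\mathbb EE_k)^{1/2}$ satisfies
$$e_k^2\le\big(e_{k-1}+\sigma|\gamma_k-\gamma_{k-1}|\sqrt{k-1}\big)^2+\sigma^2\gamma_k^2.$$
By induction, $e_n$ is at most the expression in square brackets. Finally, smoothness and $\|\nabla F\|^2\le2MF$ give
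$$F(u_n-\beta_n\bar\xi_n)\le2F(u_n)+M\beta_n^2\|\bar\xi_n\|^2.$$
Taking expectations completes the proof. □

**Corollary 1.** *In the setting of Theorem 1, take*
$$\alpha_k=\frac2{k+1},\qquad\lambda_k=\frac{k\beta}2,\qquad\beta_k=\beta=\min\Big\{\frac1{2M},\frac{2D}{\sigma\sqrt n}\Big\}.$$
*Then*
$$\mathbb E[f(\theta_n^{ag})-f(\theta^*)]\le\frac{8MD^2}{n^2}+\frac{5\sigma D}{n^{3/2}}.$$

**Proof.** The schedule is admissible, with $A_k=\beta k(k+1)/4$ and $\gamma_k=\beta/2$ for $k\ge1$. Theorem 1 gives the bound $4D^2/(\beta n^2)+3\beta\sigma^2/(2n)$. □

We turn to lower bounds. For $i\le k$, put
$$\pi_{ki}=\frac{\Gamma_k}{\Gamma_i},\qquad w_{ki}=\beta_i\pi_{ki}+\lambda_i(1-\pi_{ki}),\qquad B_k=\sum_{i\le k}\beta_i\pi_{ki},\qquad\tau_k=\sum_{i\le k}w_{ki}.$$
The next lemma shows that the total weight $\tau_n$ of the gradients is at most $n$ times the total weight $B_n$ of the noise.

**Lemma 2.** *For any objective and any admissible schedule,*
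$$\theta_k^{ag}=\theta_0-\sum_{i\le k}w_{ki}g_i-\sum_{i\le k}\beta_i\pi_{ki}\bar\xi_i.\tag{5}$$
*The same formula with $i<k$ gives $\theta_k^{md}$. Moreover, $\tau_n\le\frac{n+1}2B_n\le nB_n$.*

**Proof.** The formulas follow by induction from (1)–(3). By (4), $\rho_k=\alpha_k\pi_{nk}/\lambda_k$ is nonincreasing in $k$. Since $1-\pi_{ni}=\sum_{i<k\le n}\alpha_k\pi_{nk}$,
$$\tau_n-B_n=\sum_{i<k\le n}\rho_k\lambda_i\lambda_k\le\frac12\sum_{i<k\le n}(\rho_i\lambda_i^2+\rho_k\lambda_k^2)=\frac{n-1}2\sum_{k\le n}\alpha_k\lambda_k\pi_{nk}\le\frac{n-1}2B_n.\quad\square$$

For $0<h\le M$ and $r,\nu\ge0$, let $Q(h,r,\nu)$ be the one-dimensional problem
$$x_k=\sqrt h,\qquad y_k=\nu\epsilon_k/\sqrt h,\qquad\theta_0=r,$$
where the $\epsilon_k$ are independent uniform signs. It has $\theta^*=0$, $f(\theta)=h\theta^2/2$ and $\xi_k=\nu\epsilon_k$.

**Lemma 3.** *Fix an admissible schedule and $T\ge\max\{\tau_n+\sum_{i\le n}\beta_i,\,1/M\}$. There is an $h\in(0,M]$ such that, on $Q(h,r,\nu)$,*
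$$\mathbb Ef(\theta_n^{ag})\ge\frac{r^2+\nu^2B_n^2/n}{1280\,T}.$$

**Proof.** Put $\phi_k=B_k-\beta_k$ and $W=\sum_{i\le n}\lambda_i(1-\pi_{ni})\phi_i$. Choose $h=1/(10T)$ if this makes $hW\ge2B_n$. Otherwise choose $h=1/(40T)$, so that $hW\le B_n/2$.

By linearity, $\theta_n^{ag}=pr-\sum_{j\le n}q_j\xi_j$ with deterministic $p,q_j$. With $q=\sum_jq_j$, the Cauchy–Schwarz inequality gives
$$\mathbb Ef(\theta_n^{ag})\ge\tfrac h2\big(p^2r^2+\nu^2q^2/n\big).$$
It suffices to prove $|p|\ge1/4$ and $|q|\ge B_n/4$.

Let $K=(hw_{ki})_{i\le k\le n}$, and let $K_0$ be its strictly lower triangular part. The number $q$ is the output for $r=0$ and $\xi_j\equiv-1$. Solving (5) therefore gives
$$p=1+\sum_{j\ge1}(-1)^j(KK_0^{j-1}\mathbf 1)_n,\qquad q=B_n+\sum_{j\ge1}(-1)^j(KK_0^{j-1}\phi)_n.$$
Entrywise, $0\le K_0\le K$. Since $\pi_{ni}\le\pi_{ki}\le1$, we have $\tau_k\le T$ for $k\le n$, and so $K\mathbf 1\le\mathbf 1/10$. Hence $p\ge8/9$.

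Next, $\pi_{ki}\phi_i\le\phi_k$ for $i\le k$. This gives $K\phi\le\phi/10+hW\mathbf 1$, and by induction
$$K^j\phi\le10^{-j}\phi+j10^{1-j}hW\mathbf 1.$$
Also $(K\phi)_n\ge hW$. Summing these bounds yields
$$|q-B_n+hW|\le B_n/9+hW/4.$$
For either choice of $h$, this implies $|q|\ge B_n/4$. □

**Theorem 2.** *For every $n$ and every admissible schedule, $R_n(\mathcal Q)\ge R_n(\mathcal Q_1)\ge cMD^2/n^2$. If $n\ge\sigma^2/(MD)^2$, then*
$$R_n(\mathcal Q)\ge c\Big(\frac{MD^2}{n^2}+\frac{\sigma D}{n^{3/2}}\Big).$$

**Proof.** By Lemma 2, we may use Lemma 3 with $r=D$ and $T=n(B_n+1/M)\le2n^2/M$. The choice $\nu=0$ gives the first claim.

For the second, take $\nu=\sigma$ and put $B_*=D\sqrt n/\sigma\ge1/M$. Then
$$R_n(\mathcal Q)\ge\frac{c\sigma^2}{n^2}\,\frac{B_*^2+B_n^2}{B_*+B_n}\ge\frac{c\sigma^2B_*}{2n^2}=\frac{c\sigma D}{2n^{3/2}}.\quad\square$$

Thus Corollary 1 is optimal up to an absolute constant in this range. To remove its dependence on the horizon, we work along an orthonormal eigenbasis of $H$.

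Fix a direction with eigenvalue $h>0$ and residual variance $\nu^2$, and let $u_k,v_k$ now denote coordinates in that direction. Put $a_k=h\beta_k\le1/2$ and
$$|(u,v)|_k^2=\frac{hA_k}{1-a_k}u^2+v^2,\qquad e_k^2=\mathbb E|(u_k,v_k)|_k^2,\qquad e_0=|u_0|.$$
With sums taken over these directions,
$$\mathbb E[f(\theta_n^{ag})-f(\theta^*)]\le\sum h\,\mathbb Eu_n^2+\frac{M\beta_n^2\sigma^2}n,\qquad h\,\mathbb Eu_k^2\le\frac{e_k^2}{A_k}.\tag{6}$$

**Lemma 4.** *Consider an admissible schedule in which $\beta_k=\alpha_k\lambda_k$ is nonincreasing and $A_k(1-\alpha_k)^2\le A_{k-1}$. The noise-free step $(u,v)\mapsto(u',v')$ at time $k$ satisfies*
$$|(u',v')|_k^2=hA_k(1-\alpha_k)^2u^2+(1-a_k)v^2\le(1-a_k)|(u,v)|_{k-1}^2,\tag{7}$$
*where $|(u,v)|_0=|v|$. Consequently,*
$$e_k^2\le\big(\sqrt{1-a_k}\,e_{k-1}+\nu|\gamma_k-\gamma_{k-1}|\sqrt{k-1}\big)^2+\nu^2\gamma_k^2.\tag{8}$$

**Proof.** With $z=(1-\alpha_k)u+\alpha_kv$, we have $u'=(1-a_k)z$ and $v'=v-h\lambda_kz$. Since $h^2\lambda_k^2=hA_ka_k$, the left side of (7) equals $hA_k(z^2-2\alpha_kzv)+v^2$. Completing the square gives the equality. The inequality follows from the two assumptions on the schedule. Then (8) follows as in Theorem 1. □

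We will use schedules of the form
$$\alpha_k=1/k,\qquad\lambda_k=k\beta_k,\tag{9}$$
where $\beta_k\le1/(2M)$ is nonincreasing and $k\beta_k$ is nondecreasing. They are admissible and satisfy the assumptions of Lemma 4, with $A_k=k^2\beta_k$ and $\gamma_k=\beta_k$.

**Theorem 3.** *Let $b=D/\sigma$ and $k_1=\lceil(2Mb)^2\rceil$. The schedule (9) with $\beta_k=b/\sqrt{\max\{k,k_1\}}$ satisfies, for all $n\ge1$,*
$$R_n(\mathcal Q)\le C\Big(\frac{MD^2}{n^2}+\frac{\sigma D}{n^{3/2}}\Big).$$

**Proof.** We have $1/\beta_n\le2M+2\sqrt n/b$ and $\beta_n\le b/\sqrt n$. By (6), it suffices to show in each direction that
$$e_k\le|u_0|+Cb\nu\quad\text{for all }k.\tag{10}$$
Put $\omega_k^2=a_k/(1-a_k)\le1$. Let $k_0$ be the least $m\ge k_1$ with $m\sqrt{a_{2m}}\ge4$. This inequality then holds for every $m\ge k_0$.

*Times up to $k_0$.* If $k_0=k_1$, then $\gamma_k$ is constant for $1\le k\le k_0$, and (10) follows from (8).

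If $k_0>k_1$, then $(k_0-1)\sqrt{a_{2k_0-2}}<4$. Since $a_k\sqrt k$ is nondecreasing, this gives $\sum_{k\le k_0}\omega_k\le C$. The original pair $(\theta_k^{ag}-\theta^*,\theta_k-\theta^*)$ follows the noise-free step with the added term $(-\beta_k\bar\xi_k,0)$. In the root-mean-square $|\cdot|_k$ norm, this term is at most $\omega_kb\nu$, and the pair differs from $(u_k,v_k)$ by at most $\sqrt2b\nu$. Hence (7) gives (10) for $k\le k_0$.

*Contraction after $k_0$.* Consider a noise-free trajectory started at a time $m\ge k_0$. Put $U_k=ku_k$, $P_k=\omega_k^2U_k^2$ and $E_k=P_k+v_k^2$. The recursion becomes
$$U_k-U_{k-1}=v_k,\qquad v_k-v_{k-1}=-\omega_k^2U_k.$$
By (7), $E_{k+1}\le\sqrt{k/(k+1)}\,P_k+v_k^2\le E_k-P_k/(2k+2)$. Therefore
$$\sum_{m<k\le2m}P_k\le6m(E_m-E_{3m}).$$
We also have
$$U_kv_k-U_{k-1}v_{k-1}=v_k^2-P_k+\omega_k^2U_kv_k\ge E_k/2-2P_k.$$
Sum this over $m<k\le2m$, and use $|U_kv_k|\le E_m/(2\omega_{2m})\le mE_m/8$ at both endpoints. The result is
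$$E_{3m}/2\le12(E_m-E_{3m})+E_m/4,$$
that is, $E_{3m}\le0.98E_m$.

*Adding the noise.* For $m\le k\le3m$, split $(u_k,v_k)$ into the noise-free evolution of $(u_m,v_m)$ and a remainder. The remainder starts from zero and obeys (8). Its root-mean-square norm is thus at most $\nu\beta_m(\sqrt{2m}+\sqrt{3m})\le4b\nu$. Hence
$$e_k\le e_m+4b\nu,\qquad e_{3m}\le0.99e_m+4b\nu.$$
Applying these bounds at $m=3^jk_0$ for $j\ge0$ proves (10). □

Under the noise condition of [4], the rate improves and knowledge of the horizon matters.

**Theorem 4.** *Let $d\ge1$.*

*(i) For every $n$, some admissible schedule satisfies $R_n(\mathcal Q_d)\le C(MD^2+\sigma^2d/M)/n^2$.*

*(ii) A single admissible schedule satisfies $R_n(\mathcal Q_d)\le6(M\sigma^2D^4)^{1/3}n^{-5/3}$ for all sufficiently large $n$.*

*(iii) Every admissible schedule satisfies $\limsup_nn^{5/3}R_n(\mathcal Q_1)\ge c(M\sigma^2D^4)^{1/3}$.*

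**Proof.** In each direction we now have $\nu^2\le\sigma^2h/M$.

(i) Put $\beta=1/(2M)$ and $m=\lceil n/2\rceil$. Use (9) with $\beta_k=\beta$ up to time $m$. For $k\ge m$, set
$$\lambda_{k+1}=\frac{\lambda_k^2}{k\beta},\qquad A_{k+1}=A_k+\lambda_{k+1},\qquad\alpha_k=\frac{\lambda_k}{A_k},\qquad\beta_k=\alpha_k\lambda_k.$$
The ratios $r_k=\lambda_k/(k\beta)$ satisfy $r_m=1$ and $r_{k+1}=r_k^2k/(k+1)$. So $\lambda_k$ and $\beta_k$ are nonincreasing for $k\ge m$, and $\beta m^2\le A_k\le\beta k^2$ there. The schedule is admissible, Lemma 4 applies, and $\gamma_k=\beta$ for all $k\ge1$.

Let $t$ be the last index in $[m,n]$ with $r_t\ge1/2$. Then $\beta_k\ge\beta/4$ for $k\le t$. Put $G=u_0^2+4\beta\sigma^2/M$. By (8), $e_t^2\le G$ and $e_{t+i}^2\le(1+i)G$.

For $1\le i\le n-t$, we have $r_{t+i}\le2^{-i}$ and hence $\alpha_{t+i}\le2^{2-i}/n$. Since $|u_k|\le|u_{k-1}|+\alpha_k|v_{k-1}|$,
$$(h\,\mathbb Eu_n^2)^{1/2}\le\sqrt{G/A_t}+\frac{\sqrt{MG}}n\sum_{i\ge1}2^{2-i}\sqrt i\le\frac{C\sqrt{MG}}n.$$
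Finally, $\beta_n\le4\beta r_n^2$, and for $n\ge2$ we have $r_n\le(1-\frac1{m+1})^{2^{n-m-1}}\le C/n$. Now (6) gives (i).

(ii) Use (9) with
$$\beta_k=\min\Big\{\frac1{2M},\ \frac{MD^2}{\sigma^2d},\ \Big(\frac{D^2}{M\sigma^2k}\Big)^{1/3}\Big\}.$$
For $k\ge2$, we have $(k-1)(\beta_{k-1}-\beta_k)\le\beta_k$. Combining (8) with the inequality $(\sqrt{1-a}\,e+\delta)^2\le(1-a/2)e^2+2\delta^2/a$ gives
$$e_k^2\le\Big(1-\frac{a_k}2\Big)e_{k-1}^2+\frac{2\sigma^2}M\Big(\beta_{k-1}-\beta_k+\frac{a_k}2\beta_k\Big).$$
By induction, $e_k^2\le u_0^2+2\sigma^2(2\beta_1-\beta_k)/M$. The sum over all directions is at most $5D^2$, and (6) gives (ii).

(iii) Write $R_k=R_k(\mathcal Q_1)$, and suppose that $R_k\le Kk^{-5/3}$ for all large $k$, with $K>0$. Run the algorithm on $Q(M,0,\sigma)\in\mathcal Q_1$ and fix a large $m$.

Let $X_k,Y_k,Z_k$ be the parts of $\theta_k^{ag},\theta_k^{md},\theta_k$ generated by the residuals $\xi_j$ with $j>m$. They vanish at time $m$ and follow (1)–(3) with noise $\zeta_k=(S_k-S_m)/k$. By orthogonality, $\mathbb EX_k^2\le2R_k/M$. From (1), (2) and (4),
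$$\frac{Z_k^2-Z_{k-1}^2}{MA_k}=-2Y_k\big(Y_k-(1-\alpha_k)X_{k-1}\big)+M\alpha_k\lambda_kY_k^2\le X_{k-1}^2-\frac{Y_k^2}2.$$
Sum over $m<k\le4m$. The left side has a nonnegative sum, because $Z_m=0$ and $A_k$ is nondecreasing. Hence $\sum Y_k^2\le2\sum X_k^2$. Since $\beta_k\zeta_k=(1-M\beta_k)Y_k-X_k$, it follows that $\sum\beta_k^2\zeta_k^2\le6\sum X_k^2$.

For $2m<k\le4m$, we have $\mathbb E\zeta_k^2\ge\sigma^2/(8m)$. Therefore
$$\sum_{2m<k\le4m}\beta_k^2\le\frac{288Km^{1/3}}{M\sigma^2}.$$
The Cauchy–Schwarz inequality on dyadic blocks gives $\sum_{k\le n}\beta_k\le C\sqrt{K/(M\sigma^2)}\,n^{2/3}$ for large $n$.

By Lemma 2, we can now use Lemma 3 with $r=D$, $\nu=0$ and $T=C\sqrt{K/(M\sigma^2)}\,n^{5/3}$. It gives $K\ge cD^2\sqrt{M\sigma^2/K}$, which proves (iii). □

## 3 The best rate of the algorithm for logistic regression

We now run (1)–(3) with $f$ replaced by
$$l(\theta)=\mathbb E\log\big(1+e^{-y_k\langle\theta,x_k\rangle}\big).$$
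Let $\mathcal L$ be the class defined by the following assumptions.

(B1) The pairs $(x_k,y_k)$ are independent and identically distributed, with $x_k$ in a Euclidean space, $y_k\in\{-1,1\}$ and $\mathbb E\|x_k\|^2\le M$.

(B2) The function $l$ has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le D$.

(B3) The residual $\xi_k=\big(y_k-\tanh(\langle\theta^*,x_k\rangle/2)\big)x_k$ satisfies $\mathbb E\|\xi_k\|^2\le\sigma^2$.

This residual is centered, since its mean is $-2\nabla l(\theta^*)$. Put $s=\min\{\sigma,\sqrt M\}$. Since $\|\xi_k\|\le2\|x_k\|$, we have $\mathbb E\|\xi_k\|^2\le4s^2$.

In [1], the residual is $(y_k-\langle\theta^*,x_k\rangle)x_k$, and it is assumed to be centered. This is a special case of our setting. Indeed, with $U=y_k\langle\theta^*,x_k\rangle$, that assumption gives $\mathbb EU=\mathbb EU^2$. Optimality of $\theta^*$ gives $\mathbb EU=\mathbb E[U\tanh(U/2)]\le\mathbb EU^2/2$. So $U=0$ almost surely, and both residuals equal $y_kx_k$.

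**Corollary 2.** *For every $n$, some admissible schedule satisfies*
$$R_n(\mathcal L)\le\frac{8MD^2}{n^2}+\frac{10sD}{n^{3/2}}.$$
*For every $\varepsilon\in(0,1]$, a single admissible schedule satisfies $R_n(\mathcal L)=O(n^{-3/2}\log^{1+\varepsilon}n)$, with a constant depending on $M,\sigma,D,\varepsilon$.*

**Proof.** The function $l$ is convex and $\nabla^2l\preccurlyeq MI$. The first claim is Corollary 1 with $2s$ in place of $\sigma$. For the second, take
$$\lambda_k=\frac{\lambda\sqrt k}{\log^{1+\varepsilon}(k+2)},\qquad A_k=\sum_{i\le k}\lambda_i,\qquad\alpha_k=\frac{\lambda_k}{A_k},\qquad\beta_k=\frac{2\lambda_k\lambda_{k+1}}{A_k}.$$
Since $\lambda_k\le2\lambda_{k+1}$ and $\beta_k=O(\lambda/\sqrt k)$, this schedule is admissible for small $\lambda>0$. The sequence $\gamma_k=2\lambda_k/k$ is decreasing, and both $\sum\gamma_k^2$ and $\sum\gamma_k/\sqrt k$ converge. Summation by parts shows that the square bracket in Theorem 1 is bounded. Finally, $A_n$ has order $n^{3/2}/\log^{1+\varepsilon}n$. □

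For the lower bounds, put $\psi(t)=\log\cosh(t/2)$. It satisfies $\psi(t)\ge|t|/2-1$ and $\psi(t)\ge c\min\{t^2,|t|\}$. The noise term of (5) can be written as
$$\sum_{i\le k}\beta_i\pi_{ki}\bar\xi_i=\sum_jF_{kj}\xi_j,\qquad F_{kj}=\sum_{i=j}^k\frac{\beta_i\pi_{ki}}i,\qquad\sum_jF_{kj}=B_k,\tag{11}$$
where $F_{kj}=0$ for $j>k$.

**Theorem 5.** *There is an $n_0=n_0(s,D)$ such that, for every $n\ge n_0$ and every admissible schedule,*
$$R_n(\mathcal L)\ge\frac{sD}{16\,n^{3/2}}.$$
*The bound already holds over one-dimensional problems that satisfy the assumptions of [1].*

**Proof.** Let $x_k=a$ with probability $p$ and $x_k=0$ otherwise, where $pa^2\le s^2$. Let $y_k$ be an independent uniform sign. Then
$$\theta^*=0,\qquad\xi_k=y_kx_k,\qquad l(\theta)-l(0)=p\psi(a\theta),\qquad|l'|\le pa/2.$$

First put $T=\max\{\tau_n,D^2/8,8/s^2\}$, and take $\theta_0=D$, $a=8/D$ and $p=D^2/(8T)$. The gradient term in (5) is at most $D/2$ in absolute value, and the noise term is symmetric. So $\theta_n^{ag}\ge D/2$ with probability at least $1/2$. Since $\psi(4)>1$,
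$$R_n(\mathcal L)\ge\frac{D^2}{16\max\{\tau_n,D^2/8,8/s^2\}}.\tag{12}$$

Next take $\theta_0=0$, $a=sn$ and $p=1/n^2$. For each $j\le n$, with probability at least $p/2$, the only nonzero input among the first $n$ is $x_j$. On this event, $|\theta_n^{ag}|\ge aF_{nj}-pa\tau_n/2$, so the error is at least
$$\frac{s^2}2\Big(F_{nj}-\frac{\tau_n}{2n^2}\Big)-\frac1{n^2}.$$
Summing over these disjoint events and using $\tau_n\le nB_n$ gives
$$R_n(\mathcal L)\ge\frac{s^2B_n}{8n^2}-\frac1{2n^3}.\tag{13}$$
For large $n$, the claim follows from (12) if $B_n\le D\sqrt n/s$, and from (13) otherwise. □

In contrast with Theorem 3, no single schedule attains this rate. The reason is that an outlier can push $\theta_k^{ag}$ against a steep side of the loss. The long step pushes back, and its displacement persists after the outlier has been diluted in the running mean.

**Theorem 6.** *Every admissible schedule satisfies*
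$$\limsup_{n\to\infty}\frac{n^{3/2}}{\sqrt{\log n}}R_n(\mathcal L)\ge csD.$$

**Proof.** Write $R_k=R_k(\mathcal L)$, and suppose that $R_k\le Kk^{-3/2}\sqrt{\log k}$ for all large $k$. By (12), (13) and Lemma 2, for large $k$,
$$R_k\tau_k\ge D^2/16,\qquad B_k=k^{1/2+o(1)},\qquad\tau_k=k^{3/2+o(1)}.\tag{14}$$
We first prove that, for large $n$,
$$R_n\tau_n\ge cs^2\sum_{n^{4/5}\le m\le n}\frac{B_m^2}{m^2}.\tag{15}$$

*The problem.* Put $a=n^{9/8}$, $p=s^2/(16a^2)$ and $b=\tau_n^{-1/2}$. Let $y_k=1$. With probability $p$, the input $x_k\in\mathbb R^2$ is an outlier $\pm(a,-a)$ with a uniform sign. Otherwise it is uniform on the six points $(s/4,0)$, $(0,s/4)$, $(\pm b,0)$ and $(0,\pm b)$. Up to an additive constant,
$$l(t_1,t_2)=p\psi\big(a(t_1-t_2)\big)+\frac{1-p}6\big(\varphi(t_1)+\varphi(t_2)\big),$$
where
$$\varphi(t)=\log(1+e^{-st/4})+2\psi(bt).$$

For large $n$, we have $\varphi'(0)<0<\varphi'(n^{1/8})$. So the minimizer $t^*$ of $\varphi$ lies in $(0,n^{1/8})$, and $\varphi(t^*)\le\varphi(n^{1/8})=o(1/n)$. The minimizer of $l$ is $\theta^*=(t^*,t^*)$, and we take $\theta_0=\theta^*$.

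Since $\mathbb E\|x_k\|^2\le s^2/4$ for large $n$, this problem lies in $\mathcal L$. An outlier is orthogonal to $\theta^*$, so its residual is $x_k$ itself. All other residuals, and all gradients, have norm at most $Cs$.

Let $\Omega_j$ be the event that $x_j$ is the only outlier among the first $n$ inputs. Its probability is at least $p/2$. Let $N_k$ be the sum of the negative parts of the coordinates of $\theta_k^{ag}$, and let $Z_k=\|\theta_k^{ag}\|_\infty$. Since $\varphi(t)\ge\frac s4t_-+2\psi(bt)$, every $k\le n$ satisfies
$$\sum_{j\le n}\mathbb E\Big[\frac s4N_k+2\psi(bZ_k)\,\Big|\,\Omega_j\Big]\le\frac{24R_k}p+1.\tag{16}$$

*The effect of one outlier.* Work on $\Omega_j$. Below, $\Delta$ denotes nonnegative deterministic bounds of size at most $n^{1/2+o(1)}$, uniform in $j,k\le n$. In either coordinate, split the gradient term of (5) by sign:
$$W_k=\sum_{i\le k}w_{ki}(g_i)_-,\qquad V_k=\sum_{i\le k}w_{ki}(g_i)_+.$$
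By (5), (11) and (14),
$$\big|\theta_k^{ag}-(\pm aF_{kj}+W_k-V_k)\big|\le\Delta,\tag{17}$$
with the plus sign in one coordinate and the minus sign in the other.

Since $w_{ki}\le w_{ni}+\beta_i\pi_{ki}$, we have $W_k\le W_n+\Delta$. The formula for $\theta_k^{md}$ in Lemma 2 then gives $\theta_k^{md}\le aF_{kj}+W_n+\Delta$ in both coordinates. Differentiating $l$ gives
$$(g_k)_+\le\frac{(\theta_k^{md})_+}{12\tau_n}+\frac{pa}2.$$
As $pa\tau_n=n^{3/8+o(1)}$, it follows that
$$V_n\le\frac{W_n+a\bar F_j}{12}+\Delta,\qquad\text{where }\bar F_j=\frac1{\tau_n}\sum_{i\le n}w_{ni}F_{ij}.$$

In the coordinate with the minus sign, (17) also gives $W_n\ge aF_{kj}-N_k-\Delta$ for every $k\le n$. Now add the two coordinates of (17) at time $n$. The terms $\pm aF_{nj}$ cancel, and we obtain
$$2Z_n\ge\frac{11}{12}aF_{kj}-\frac16a\bar F_j-N_k-\Delta\qquad(k\le n).\tag{18}$$

*Summing over the outlier's arrival time.* Put $X_j=\mathbb E[Z_n\mid\Omega_j]$ and fix $m\in[n^{4/5},n]$. Choose $k\le n$ to maximize $\sum_{j\le m}F_{kj}$, and call the maximum $F^*$. Then
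$$B_m\le F^*\le B_k,\qquad\sum_{j\le m}\bar F_j\le F^*.$$
In particular, $k\ge m^{1-o(1)}$ by (14). From (16) and (18),
$$2\sum_{j\le m}X_j\ge\frac34aB_m-a^2m^{-3/2+o(1)}-m\Delta.$$
Both subtracted terms are $o(aB_m)$, uniformly in $m$.

By (16) at time $n$ and Jensen's inequality,
$$\sum_{j\le n}\min\{b^2X_j^2,\,bX_j\}\le CR_n/p,\tag{19}$$
where we used $R_n/p\to\infty$. Thus the terms with $X_j>1/b$ have a sum of at most $an^{3/8+o(1)}$. This is also $o(aB_m)$, because $B_m\ge n^{2/5-o(1)}$.

Put $X_j'=X_j\mathbf 1_{\{X_j\le1/b\}}$. We have shown that $\sum_{j\le m}X_j'\ge aB_m/4$ for every $m$ in the stated range. Hardy's inequality [12] states that
$$\sum_m\Big(\frac1m\sum_{j\le m}X_j'\Big)^2\le4\sum_j(X_j')^2.$$
By (19), the right side is at most $C\tau_nR_n/p$. Since $pa^2=s^2/16$, this proves (15).

*Conclusion.* Put $L_k=B_k\sqrt{(\log k)/k}$ and $\underline L(N)=\inf_{k\ge N}L_k$. Lemma 2 gives $R_n\tau_n\le KL_n$ for large $n$. Also, the sum of $1/(m\log m)$ over $n^{4/5}\le m\le n$ tends to $\log(5/4)$. So (15) gives, with $\kappa=cs^2/K$ and all large $N$,
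$$\kappa\underline L(N^{5/4})\ge\big(\kappa\underline L(N)\big)^2.$$
If $\kappa\underline L(N)>1$ for one such $N$, then $\log\underline L(N^{(5/4)^i})$ grows at least like a positive multiple of $2^i$. This contradicts $L_k=k^{o(1)}$. Hence $\kappa\underline L(N)\le1$ for large $N$.

On the other hand, (14) gives $\underline L(N)\ge D^2/(16K)$. Therefore $K^2\ge cs^2D^2$. □

## 4 Comparisons with related work

### 4.1 Comparison with the work of Zha, Zhang and Cheng

Theorem 1 of [1] asserts, for admissible schedules, the bound
$$\frac{\Gamma_n}{2\lambda_1}\|\theta_0-\theta^*\|^2+M\sigma^2\Gamma_n\sum_{k\le n}\frac{\beta_k^2}{k\Gamma_k}.$$
Its proof discards $\mathbb E\langle\bar\xi_k,\nabla f(\theta_k^{md})\rangle$, although both factors depend on $\xi_1,\dots,\xi_{k-1}$.

The bound is false in general. For $n\ge2$, take $\theta_0=\theta^*$ and
$$\alpha_k=\frac2{k+1},\qquad\lambda_k=\frac{k\beta}2,\qquad\beta_k=\beta=\frac1{Mn^{3/2}}.$$
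The asserted bound is at most $\sigma^2/(Mn^3)$. But $B_n=\beta(n+2)/3$, so Lemma 3 with $T=2\beta n^2$ gives a problem with error at least $c\sigma^2/(Mn^{5/2})$.

The order $1/n$ in the corollaries of [1] remains valid. Their parameters give $A_k=(k+1)/(2M)$ and $\gamma_k=1/(Mk)$, and the proof of our Theorem 1 applies with $A_0=1/(2M)$. A related article [13] announces the rate $O(1/n^2)$ for algorithms of a similar type. We do not analyze those algorithms, but Theorems 2 and 5 exclude that rate for (1)–(4) under second-moment bounds.

Parts of [1] describe $g_k$ as a sample gradient, while its proofs use the exact gradient, as we do. With samples alone, no uniform rate over $\mathcal Q$ is possible, by a standard two-point argument. Let $x_k=\sqrt{2nM}$ with probability $1/(2n)$ and $x_k=0$ otherwise, and let $y_k=(\theta_0\pm D)x_k$. With probability at least $1/2$ all observations vanish. So every estimator has expected error at least $MD^2/4$ for one of the two signs.

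### 4.2 Comparison with other results on noisy acceleration

The three-sequence scheme, the form of conditions (4) and the noise-free potential argument come from [5–7]. Analyzing shifted iterates is a familiar device; see Mania et al. [11]. What is specific to Lemma 1 is that the shift turns the running mean into independent increments when $\gamma_k$ is constant.

In Lan's setting [6], the noise enters both steps, and the optimal noise term is $\sigma D/\sqrt n$. The term in Corollary 1 is smaller by a factor of $n$. The analyses of inexact gradients by Schmidt et al. [8] and Devolder et al. [9] also let the error enter the momentum. For example, [8] preserves the rate $O(1/n^2)$ when the errors $\delta_k$ satisfy $\sum k\|\delta_k\|<\infty$. The running mean $\bar\xi_k$, which has size $k^{-1/2}$, is far outside that range.

The rescaling $U_k=ku_k$ and the analysis along eigenvectors follow Flammarion and Bach [10], who also used the noise condition of [4] for accelerated methods. Their results show that our least-square lower bounds need some condition like (4). Setting $\beta_k=0$ removes the noise and leaves a heavy-ball method, which attains $O(1/n^2)$ on quadratics.

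Costs of an unknown horizon are known for the last iterate of stochastic gradient descent. Ge et al. [14] proved one for strongly convex least squares, and Kornowski and Shamir [15] proved a logarithmic one for Lipschitz convex functions. Neither result covers (1)–(3).

## 5 Conclusion

Under the stepsize conditions of [1], accelerated gradient with averaged residuals has best worst-case rate $\Theta(n^{-3/2})$ for both least-square and logistic regression. For least squares in fixed dimension, dropping the noise condition of Bach and Moulines costs a factor of $n^{1/2}$ with a known horizon and $n^{1/6}$ without it. For logistic regression with the residual (B3), an unknown horizon forces a logarithmic loss. We have not determined its exponent, which lies between $1/2$ and $1$.
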